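# Nearly Instance-Optimal Scenario Trees for Multi-stage Stochastic Linear Programs with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear multi-stage stochastic programs with complete recourse whose right-hand sides depend affinely on independent scalar innovations of finite variance. A randomized algorithm generates a scenario tree with a certified error of at most $\varepsilon$ in the optimal value. For a fixed number of stages, and with high probability, this tree exceeds the smallest $\varepsilon$-accurate lower bounding tree for the same program by only a polylogarithmic factor. The same holds for the total size of all trees solved on the way. The exponent of the factor is linear in the number of stages. Under the randomized exponential time hypothesis, an overhead in running time that is exponential in the number of stages cannot be avoided.

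## 1 Introduction

Multi-stage stochastic programs are usually solved on scenario trees, and the effort grows with the number of scenarios. How many are needed depends strongly on the program. Some stages and histories call for fine branching and others for none, depending on the unknown solution. Hence, one would like a method that *finds* the branching structure, *certifies* the error, and uses hardly more scenarios than the *best* tree for the program at hand.

Existing methods reach parts of this goal. They are based on

- stability estimates and scenario reduction (Heitsch and Römisch 2009, 2011),
- a priori error bounds that guide the branching (Keutchayan et al. 2020; Pflug and Pichler 2026) or regret criteria (Bruneel et al. 2026),
- trees that give guaranteed bounds (Frauendorfer 1996; Kuhn 2005; Maggioni and Pflug 2019),
- partitions refined according to the current solution (Birge and Wets 1986; Casey and Sen 2005; Song and Luedtke 2015; Forcier and Leclère 2022).

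Our starting point is Heitsch and Römisch (2011), who ask that the branching structure be detected automatically so that optimal values are close. They prove convergence under successive refinement and let a reduction heuristic choose the branching. Their error bound contains a constant that is generally unknown and a filtration distance that depends on the unknown solutions. To our knowledge, none of the methods above has been shown to compete, on every program, with the smallest tree of the same accuracy in the optimal value.

We prove such a result for programs with complete recourse and random right-hand sides driven by independent scalar innovations. Let $N^*(\varepsilon)$ be the least number of scenarios of a lower bounding tree with error at most $\varepsilon$. Its branching, values and probabilities may be chosen with full knowledge of the solution. Our algorithm always returns a tree with error at most $\varepsilon$, and with high probability this tree has at most

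$$(C\,T^3L^4)^{T-1}N^*(\varepsilon),\qquad L=\log_2(T\Lambda\sigma/\varepsilon),$$

scenarios. Here $C$ is an absolute constant, $T$ is the number of stages, $\sigma^2$ bounds the variances, and $\Lambda$ is a Lipschitz constant of the mean value problem. A bound of the same type holds for the total size of all tree problems solved. No density, growth condition or nondegeneracy is needed, and the numbers of variables and constraints enter the factor only through $\log\Lambda$.

Comparable results are known for elliptic equations (Cohen et al. 2001; Binev et al. 2004; Diening et al. 2016), where the proofs rest on coercivity, and for approximating one convex curve (Daskalakis et al. 2016). From the first two papers we take the alternation of refinement and coarsening. Estimating the error by comparison with a refinement is also classical and ordinarily requires a saturation assumption (Bank and Weiser 1985; Dörfler and Nochetto 2002). We further use Whitney-type graded meshes and the pruning recursion of Breiman et al. (1984). The new ingredients are two consequences of joint convexity that replace coercivity: a refinement that saturates for all programs at once (Theorem 1) and an additive error bound for reduced trees (Proposition 3).

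Section 2 introduces the trees, Section 3 treats refinement, and Section 4 contains the algorithms and the main result (Theorem 2). Section 5 shows how much adaptivity can gain and why the overhead must grow with $T$.

The optimization model is as follows. Let $T\ge2$ and let $z_2,\dots,z_T$ be independent real random variables. We consider

$$\min\left\{\mathbb E\sum_{t=1}^T\langle b_t,x_t\rangle\ \middle|\ \begin{array}{ll}x_t=x_t(z_2,\dots,z_t)\in X_t&(t=1,\dots,T)\\ A_{t,0}x_t+A_{t,1}x_{t-1}=h_t(z_t)&(t=2,\dots,T)\end{array}\right\}\tag{1}$$

with polyhedra $X_t$, deterministic costs and matrices, and affine maps $h_t$. Right-hand sides following an ARMA model are included by appending lagged values to $x_t$. Several independent innovations in one period are included by revealing them in consecutive stages. In that case $T-1$ counts the scalar innovations, and the comparison is with trees that branch on one of them at a time. Random costs and random matrices are not covered.

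## 2 Lower Bounding Scenario Trees

The following conditions are assumed throughout.

**(A1)** The recourse is complete, i.e., $A_{t,0}X_t$ is the whole space for $t=2,\dots,T$. The mean value problem, obtained by replacing each $z_t$ by $\mathbb Ez_t$, has a finite optimal value.

**(A2)** Each $z_t$ has variance at most $\sigma^2$, where $0<\sigma<\infty$.

For a *state* $s=(x_{t-1},z_t)$ let $c_t(s,x)=\langle b_t,x\rangle$ if $x$ satisfies the constraints of stage $t$, and $c_t(s,x)=+\infty$ otherwise. At $t=1$ the state is void. The functions $c_t$ are jointly convex. The optimal value of (1) is $v=V_1$, where $W_T=0$ and

$$V_t(s)=\inf_x\{c_t(s,x)+W_t(x)\},\qquad W_t(x)=\mathbb E\,V_{t+1}(x,z_{t+1})$$

(see Ruszczyński and Shapiro (2003)).

A *$T$-tree* is a single node and has size one. For $t<T$, a *$t$-tree* $\mathcal T$ is a finite list of triples $(p_j,y_j,\mathcal T_j)$ consisting of probabilities $p_j>0$ with sum one, real values $y_j$, and $(t+1)$-trees $\mathcal T_j$. Its size $|\mathcal T|=\sum_j|\mathcal T_j|$ is its number of scenarios. We set $W_T^{\mathcal T}=0$ and

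$$V_t^{\mathcal T}(s)=\inf_x\{c_t(s,x)+W_t^{\mathcal T}(x)\},\qquad W_t^{\mathcal T}(x)=\sum_jp_jV_{t+1}^{\mathcal T_j}(x,y_j).$$

Evaluating $V_t^{\mathcal T}(s)$ means solving a linear program with $|\mathcal T|$ scenarios. For a 1-tree we write $v^{\mathcal T}=V_1^{\mathcal T}$.

A tree is *lower bounding* if, at each of its nodes of a stage $t<T$,

$$\sum_jp_j\varphi(y_j)\le\mathbb E\,\varphi(z_{t+1})\quad\text{for all convex Lipschitz functions }\varphi.\tag{2}$$

The simplest example is the *mean value tree* with one scenario. By (A1), its value functions $\bar V_t$ are polyhedral and finite everywhere. Let $\Lambda>0$ be a common Lipschitz constant of the functions $\bar V_t(x,\cdot)$ for all $x$ and $t\ge2$.

**Proposition 1** *The functions $V_t$ are finite and convex, and $V_t(x,\cdot)$ is $\Lambda$-Lipschitz for $t\ge2$. Every lower bounding $t$-tree satisfies*

$$\bar V_t\le V_t^{\mathcal T}\le V_t\le\bar V_t+(T-t)\Lambda\sigma .$$

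*Proof* We use backward induction, the case $t=T$ being clear. Convexity is preserved by expectation and partial minimization. By (2), the values $y_j$ have mean $\mathbb Ez_{t+1}$. Jensen's inequality, (2), and $\mathbb E|z_{t+1}-\mathbb Ez_{t+1}|\le\sigma$ therefore give

$$\bar V_{t+1}(x,\mathbb Ez_{t+1})\le W_t^{\mathcal T}(x)\le W_t(x)\le\bar V_{t+1}(x,\mathbb Ez_{t+1})+(T-t)\Lambda\sigma .$$

Add $c_t$ and minimize. Finally, a convex function on $\mathbb R$ at bounded distance from a $\Lambda$-Lipschitz function is itself $\Lambda$-Lipschitz. □

In particular, all tree problems below are solvable. Their solutions and subgradients are selected by fixed piecewise affine rules, which settles measurability and integrability. We define

$$\Delta^{\mathcal T}(s)=V_t(s)-V_t^{\mathcal T}(s),\qquad N^*(\varepsilon)=\min\{|\mathcal T|:\mathcal T\text{ is a lower bounding 1-tree},\ v-v^{\mathcal T}\le\varepsilon\}.$$

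Some requirement such as (2) is needed in this definition, since an arbitrary tree can match the number $v$ by cancellation of errors.

Our algorithms generate trees of a special form. Let $q_t:(0,1)\to\mathbb R$ be the quantile function of $z_t$. At a node of stage $t$ we write $q=q_{t+1}$. For an interval $I\subseteq(0,1)$ of length $|I|>0$ put

$$z_I=\frac1{|I|}\int_Iq,\qquad\zeta_I(r)=\int_I|q-r| .$$

All integrals are with respect to Lebesgue measure, and endpoints of intervals are ignored.

In a *partition tree*, the successors of each node correspond to a partition of $(0,1)$ into intervals $D$, called *cells*. The successor for $D$ has probability $|D|$, value $z_D$ and subtree $\mathcal T_D$. We write $\mathcal T(u)=\mathcal T_D$ for $u\in D$. Partition trees are lower bounding by Jensen's inequality.

## 3 Tree Refinement and Error Estimation

We fix an accuracy $0<\varepsilon\le\Lambda\sigma$ and the parameters

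$$\kappa=\frac1{80T^2},\qquad\tau=\frac{\kappa}{10T},\qquad\delta=\frac{\varepsilon}{64T^2},\qquad\eta=\frac{\delta}{4T\Lambda\sigma}.\tag{3}$$

### 3.1 Graded Decomposition of an Interval

Bisecting a cell need not reduce the error, because a kink of the value function may lie close to an endpoint. We therefore decompose an interval $I\subseteq(0,1)$ geometrically, first in probability and then in space. The resulting intervals are called *blocks*, and each is either *regular* or *exceptional*.

*Grading in probability.* Let $m=\lceil2\log_2(1/\eta)\rceil$. Cut $I$ at the points whose distance from an endpoint is $2^{-i}|I|$, $i=1,\dots,m+1$. This gives $2m+2$ pieces, and the lengths of adjacent pieces differ by a factor of at most two. The two outer pieces have length at most $\eta^2|I|$ and are exceptional blocks.

*Grading in space.* Let $P$ be any other piece, with neighbors $P^-$ and $P^+$. Since $q$ is nondecreasing, $q(P)$ lies in $Z=[z_{P^-},z_{P^+}]$. Let $2a$ be the length of $Z$. If $a=0$, then $P$ is an exceptional block.

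Otherwise let $n=\lceil\tau^{-1}\log_2(1/\eta)\rceil$ and cut $Z$ at the points whose distance from an endpoint is $(1+\tau)^{-i}a$, $i=0,\dots,n$. The preimages of these parts under $q$ divide $P$ into blocks. The two outer parts of $Z$ have length at most $\eta a$, and their blocks are exceptional. All remaining blocks are regular.

After discarding blocks of length zero we obtain a partition $\mathcal B(I)$ of $I$ into at most

$$M:=2m(2n+2)+2=O(T^3L^2)$$

intervals. For a block $B$, a point $r\in q(B)$ and an integer $\gamma\ge0$, define

$$w(u)=q(u)+\gamma\,(q(u)-r)+(q(u)-z_B),\qquad\omega_B^\gamma(\varphi,r)=\int_B\big[\gamma\varphi(r)+\varphi(w)-(\gamma+1)\varphi(q)\big].\tag{4}$$

The functional $\omega_B^\gamma$ is linear in $\varphi$ and vanishes on affine functions.

**Proposition 2** *Let $\varphi$ be convex and $\Lambda$-Lipschitz, let $0\le\gamma\le T-2$, and let $r_B\in q(B)$ for each $B\in\mathcal B(I)$.*

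*(i) For every affine function $\ell$,*
$$\sum_{B\text{ regular}}\omega_B^\gamma(\varphi,r_B)\le5(2\gamma+1)\tau\int_I|\varphi(q)-\ell(q)| .$$

*(ii) For every block, $\omega_B^\gamma(\varphi,r_B)\le2T\Lambda\,\zeta_B(r_B)$.*

*(iii) If $I$ ranges over a partition of $(0,1)$ into intervals, the sum of $\zeta_B(z_B)$ over all exceptional blocks is at most $4\eta\sigma=\delta/(T\Lambda)$.*

*Proof* (i) The Lipschitz constant is not used in this part, so we may replace $\varphi$ by $\varphi-\ell$ and assume $\ell=0$. Consider an inner piece $P$, and let $\Phi$ be the larger of the values of $\varphi$ at the endpoints of $Z$. Then $\varphi\le\Phi$ on $Z$. If $z\in Z$ has distance $\rho>0$ from $\partial Z$, convexity gives

$$\varphi(y)-\varphi(z)\le\frac{|y-z|}{\rho}\,(\Phi-\varphi(z))\qquad(|y-z|\le\rho).$$

Let $z=q(u)$ with $u$ in a regular block $B\subseteq P$. The part of $Z$ belonging to $B$ has length at most $\tau\rho$. Hence $|r_B-z|\le\tau\rho$ and $|w(u)-z|\le(\gamma+1)\tau\rho\le\rho$. The regular blocks in $P$ thus contribute at most $(2\gamma+1)\tau\int_P(\Phi-\varphi(q))$. By Jensen's inequality and $|P|\le2|P^\pm|$,

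$$\int_P(\Phi-\varphi(q))\le2\int_{P^-}|\varphi(q)|+2\int_{P^+}|\varphi(q)|+\int_P|\varphi(q)| .$$

Summing over $P$ proves (i).

(ii) The Lipschitz property bounds $\omega_B^\gamma$ by $\Lambda(2\gamma\zeta_B(r_B)+\zeta_B(z_B))$. Moreover, $\zeta_B(z_B)\le2\zeta_B(r_B)$.

(iii) Put $\sigma_I=\big(|I|\int_I(q-z_I)^2\big)^{1/2}$. By the Cauchy–Schwarz inequality, each of the two outer pieces contributes at most $\eta\sigma_I$. The exceptional blocks in an inner piece $P$ contribute at most

$$\eta a|P|\le\eta\int_{P^-\cup P^+}|q-z_I| .$$

These terms sum to at most $2\eta\sigma_I$. Finally, $\sum_I\sigma_I\le\big(\sum_I\int_I(q-z_I)^2\big)^{1/2}\le\sigma$. □

### 3.2 Saturation and a Computable Error Estimate

The *refinement* $R\mathcal T$ of a partition tree is defined recursively. A $T$-tree is unchanged. Otherwise each root cell $D$ is replaced by the blocks in $\mathcal B(D)$, each carrying the subtree $R\mathcal T_D$. Thus $|R\mathcal T|\le M^{T-t}|\mathcal T|$.

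The operation $R$ uses no information on the program beyond the parameters (3). Nevertheless, it removes almost all of the error.

**Theorem 1** *Let (A1) and (A2) be satisfied and let $\mathcal T$ be a partition $t$-tree. Then $W_t^{\mathcal T}\le W_t^{R\mathcal T}\le W_t$ and*

$$W_t-W_t^{R\mathcal T}\le\frac\kappa2\,(W_t-W_t^{\mathcal T})+\delta.\tag{5}$$

*For a state $s$, let $\hat x$ attain $V_t^{R\mathcal T}(s)$, and put $d=V_t^{R\mathcal T}(s)-V_t^{\mathcal T}(s)$ and $g=W_t(\hat x)-W_t^{R\mathcal T}(\hat x)$. Then*

$$0\le g\le\kappa d+2\delta,\qquad c_t(s,\hat x)+W_t(\hat x)\le V_t(s)+g,\tag{6}$$

$$0\le d\le\Delta^{\mathcal T}(s)\le(1+\kappa)d+2\delta.\tag{7}$$

*Proof* The first two inequalities follow inductively from Jensen's inequality. For (5) it suffices to prove by backward induction that

$$W_t-W_t^{R\mathcal T}\le\theta_t(W_t-W_t^{\mathcal T})+\delta_t,\qquad\theta_t=5(T-t)\tau,\quad\delta_t=(T-t)\delta/T.$$

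This is trivial for $t=T$. It can be written as $W_t^{R\mathcal T}\ge(1-\theta_t)W_t+\theta_tW_t^{\mathcal T}-\delta_t$. Adding $c_t$ and minimizing shows that it implies $\Delta^{R\mathcal T}\le\theta_t\Delta^{\mathcal T}+\delta_t$.

Assume the claim for $t+1$. Fix $x$ and set $f=V_{t+1}(x,\cdot)$ and $f_D=V_{t+1}^{\mathcal T_D}(x,\cdot)$. Then

$$(W_t-W_t^{R\mathcal T})(x)\le\sum_D\sum_{B\in\mathcal B(D)}\Big[\int_B\big(f(q)-f(z_B)\big)+\theta_{t+1}|B|\,(f-f_D)(z_B)\Big]+\delta_{t+1}.$$

Let $E_D=\int_Df(q)-|D|f_D(z_D)$, so that $\sum_DE_D=(W_t-W_t^{\mathcal T})(x)$. Jensen's inequality, applied to $f$ and to $f_D$, gives $\sum_B|B|(f-f_D)(z_B)\le E_D$.

By convexity, $\int_B(f(q)-f(z_B))\le\omega_B^0(f,r)$ for any $r$. Apply Proposition 2(i) with a tangent $\ell$ to $f$ at $z_D$. These integrals over the regular blocks of $D$ then sum to at most $5\tau\int_D(f(q)-f(z_D))\le5\tau E_D$. Those over all exceptional blocks sum to at most $\Lambda\sum\zeta_B(z_B)\le\delta/T$. This completes the induction.

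Since $c_t(s,\hat x)+W_t^{\mathcal T}(\hat x)\ge V_t^{\mathcal T}(s)$, we have $(W_t-W_t^{\mathcal T})(\hat x)\le g+d$. Hence (5) gives $g\le\frac\kappa2(g+d)+\delta$, and so $g\le\kappa d+2\delta$. The remaining claims follow from

$$V_t(s)\le c_t(s,\hat x)+W_t(\hat x)=V_t^{R\mathcal T}(s)+g\le V_t(s)+g.\qquad\square$$

By (7), two linear programs determine the error of any partition tree up to the factor $1+\kappa$ and the term $2\delta$.

We record two consequences for $t<T$. First, (6) shows that every lower bounding $t$-tree $\mathcal U$ satisfies

$$W_t(\hat x)-W_t^{\mathcal U}(\hat x)\le\Delta^{\mathcal U}(s)+g.\tag{8}$$

Thus an accurate tree is also accurate at $\hat x$, however far $\hat x$ is from that tree's own solution.

Second, put $G^{\mathcal T}(s)=\kappa\Delta^{\mathcal T}(s)+2\delta$. By Jensen's inequality, $\int_0^1\Delta^{\mathcal T(u)}(\hat x,q(u))\,du\le(W_t-W_t^{\mathcal T})(\hat x)$. Together with (6)–(8) this yields

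$$g\le\kappa d+2\delta\le G^{\mathcal T}(s),\qquad\int_0^1G^{\mathcal T(u)}(\hat x,q(u))\,du\le(1+\kappa)\,G^{\mathcal T}(s).\tag{9}$$

## 4 Scenario Tree Construction by Refinement and Reduction

Repeated refinement converges, but it multiplies the size of the tree in every round. We now combine it with a reduction step that brings the size back to nearly the optimum.

### 4.1 Tree Reduction

The reduction merges adjacent cells on which the value function is nearly affine. Each merged interval is graded again, and each of its blocks receives a subtree built at one random point of the block. A price $\lambda$ per scenario balances error against size.

**Algorithm 1** *(Reduction)* The input is a stage $t$, a state $s$, a partition $t$-tree $\mathcal T$ and a price $\lambda>0$. The output is a partition $t$-tree $\mathcal S$ and a number $e\ge0$. If $t=T$, return the single node and $e=0$. Otherwise proceed as follows.

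[*Solution*] Compute $\hat x$ and $d$ as in Theorem 1. Let $D_1,\dots,D_k$ be the root cells of $R\mathcal T$ from left to right, with subtrees $\mathcal T'_i$. Compute a tangent $\ell_i$ to $V_{t+1}^{\mathcal T'_i}(\hat x,\cdot)$ at $z_{D_i}$. Put $F(u)=\ell_i(q(u))$ for $u\in D_i$.

[*Candidates*] The interval $(0,1)$ is a *candidate*. A candidate consisting of $i\ge2$ cells has two child candidates, formed by its first $\lceil i/2\rceil$ and its last $\lfloor i/2\rfloor$ cells. For each candidate $I$ determine $\ell_I(z)=\alpha_0+\alpha_1(z-z_I)$ from

$$\int_I\big(F-\ell_I(q)\big)=\int_I\big(F-\ell_I(q)\big)\operatorname{sgn}(q-z_I)=0,$$

taking $\alpha_1=0$ if $q$ is constant on $I$. Put $\rho_I=\int_I|F-\ell_I(q)|$.

[*Recursion*] For each candidate $I$ and each $B\in\mathcal B(I)$, draw $u_B$ uniformly from $B$ and put $r_B=q(u_B)$. Call the algorithm with input $\big(t+1,(\hat x,r_B),\mathcal T(u_B),\lambda/|B|\big)$ to obtain $(\mathcal S_B,e_B)$. Set

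$$e_I=\kappa\rho_I+2T\Lambda\sum_{\substack{B\in\mathcal B(I)\\ \text{exceptional}}}\zeta_B(r_B)+\sum_{B\in\mathcal B(I)}|B|\,e_B,\qquad n_I=\sum_{B\in\mathcal B(I)}|\mathcal S_B| .$$

[*Termination*] Find a partition $\mathcal I$ of $(0,1)$ into candidates that minimizes $\sum_{I\in\mathcal I}(e_I+\lambda n_I)$. This is done bottom-up, by comparing each candidate with the best partitions of its two children. Return the tree $\mathcal S$ with root cells $B\in\mathcal B(I)$, $I\in\mathcal I$, and subtrees $\mathcal S_B$, together with

$$e=T(\kappa d+2\delta)+\sum_{I\in\mathcal I}e_I .$$

Two facts about this construction will be used. With $f=V_{t+1}(\hat x,\cdot)$, the definition of $F$ gives

$$F\le f(q),\qquad\int_0^1\big(f(q)-F\big)=g.\tag{10}$$

Next, the equations for $\ell_I$ imply $|\alpha_0||I|\le\int_I|F|$ and $|\alpha_1|\int_I|q-z_I|\le2\int_I|F|$. So $F\mapsto\ell_I(q)$ is a linear projection of norm at most three in $L_1(I)$. Consequently,

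$$\rho_I\le4\int_I|F-\ell(q)|\quad\text{for every affine }\ell.\tag{11}$$

The algorithm inspects the value functions at a few reference decisions only. The optimizer on $\mathcal S$ might therefore exploit errors at other decisions. The next result rules this out.

**Proposition 3** *For every outcome of the random draws, the output of Algorithm 1 satisfies $\Delta^{\mathcal S}(s)\le e$.*

*Proof* We prove by backward induction that, for every state $s'$,

$$(T-t+1)\,V_t\Big(\frac{(T-t)s+s'}{T-t+1}\Big)\le(T-t)V_t(s)+V_t^{\mathcal S}(s')+e.\tag{12}$$

The assertion is the case $s'=s$. For $t=T$, (12) is an equality.

Let $t<T$ and $\gamma=T-t-1$. Let $x'$ attain $V_t^{\mathcal S}(s')$, and put

$$x''=\frac{(\gamma+1)\hat x+x'}{\gamma+2},\qquad s''=\frac{(\gamma+1)s+s'}{\gamma+2}.$$

For $u$ in a root cell $B$ of $\mathcal S$, define $w(u)$ by (4) with $r=r_B$. Then

$$(\gamma+2)\,(x'',q(u))=\gamma\,(\hat x,r_B)+(x',z_B)+(\hat x,w(u)).$$

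Convexity of $V_{t+1}$ and the induction hypothesis for $(\mathcal S_B,e_B)$ give

$$\begin{aligned}(\gamma+2)V_{t+1}(x'',q(u))&\le(\gamma+1)V_{t+1}\Big(\frac{\gamma(\hat x,r_B)+(x',z_B)}{\gamma+1}\Big)+f(w(u))\\&\le\gamma f(r_B)+V_{t+1}^{\mathcal S_B}(x',z_B)+e_B+f(w(u)).\end{aligned}$$

Integrating over $u$, we obtain

$$(\gamma+2)W_t(x'')\le(\gamma+1)W_t(\hat x)+W_t^{\mathcal S}(x')+\sum_B\big(\omega_B^\gamma(f,r_B)+|B|e_B\big).$$

On each $I\in\mathcal I$ apply Proposition 2(i) with $\ell=\ell_I$, and apply part (ii) to the exceptional blocks. We have $5(2\gamma+1)\tau\le\kappa$ and $\int_I|f(q)-\ell_I(q)|\le\rho_I+\int_I(f(q)-F)$. By (10), the last sum is therefore at most $\kappa g+\sum_{I\in\mathcal I}e_I$.

Now add the inequality $(\gamma+2)c_t(s'',x'')\le(\gamma+1)c_t(s,\hat x)+c_t(s',x')$ and use (6). This yields

$$(\gamma+2)V_t(s'')\le(\gamma+1)V_t(s)+V_t^{\mathcal S}(s')+(\gamma+1+\kappa)g+\sum_{I\in\mathcal I}e_I .$$

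Since $\gamma+1+\kappa\le T$ and $g\le\kappa d+2\delta$, inequality (12) follows. □

Next we compare the output with an arbitrary lower bounding tree. The *load* of a computation is the total number of scenarios in all tree problems that it solves.

**Proposition 4** *Suppose that every node of $R\mathcal T$ has at most $2^H$ successors, where $H\ge1$ is an integer, and put $\Gamma=4HM$. Then, for every lower bounding $t$-tree $\mathcal U$, the output of Algorithm 1 satisfies*

$$\mathbb E\big[e+\lambda|\mathcal S|\big]\le4T\kappa\,\Delta^{\mathcal U}(s)+2T^2G^{\mathcal T}(s)+\lambda\,\Gamma^{T-t}|\mathcal U|.\tag{13}$$

*The load is always at most $3\Gamma^{2(T-t)}|\mathcal T|$.*

*Proof* Define $C_T=0$ and $C_t=T+3+(1+\kappa)C_{t+1}$. Then $C_t\le(T+3)(T-1)(1+\kappa)^T\le2T^2$. We prove (13) by backward induction, with $4(T-t)\kappa$ and $C_t$ as the first two coefficients. The case $t=T$ is trivial. For $t<T$, abbreviate $\Delta=\Delta^{\mathcal U}(s)$ and $G=G^{\mathcal T}(s)$.

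*The intervals defined by $\mathcal U$.* Write $\mathcal U=(p_j,y_j,\mathcal U_j)_j$. Let $\ell_j^*$ be a tangent to $V_{t+1}^{\mathcal U_j}(\hat x,\cdot)$ at $y_j$, and put $\ell^*=\max_j\ell_j^*$. Then $\ell^*\le f$. Property (2) gives $\int_0^1\ell^*(q)\ge\sum_jp_j\ell_j^*(y_j)=W_t^{\mathcal U}(\hat x)$. By (8) and (9),

$$\int_0^1(f-\ell^*)(q)\le\Delta+G.\tag{14}$$

Let $I_j^*$ be the set of $u$ for which $j$ is the smallest index with $\ell_j^*(q(u))=\ell^*(q(u))$. These sets are intervals, possibly empty, and they partition $(0,1)$.

*A comparison partition.* Let $\mathcal I^*$ consist of the maximal candidates that are single cells or are contained in some $I_j^*$. This partition does not depend on the random draws.

Each $I_j^*$ meets at most $4H$ members of $\mathcal I^*$. This is clear if $\mathcal I^*=\{(0,1)\}$. Otherwise, the parent of such a member meets $I_j^*$ without being contained in it. There are at most two such parents on each of at most $H$ levels, and each has two children.

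By the choice of $\mathcal I$ and by (9),

$$e+\lambda|\mathcal S|\le TG+\sum_{I\in\mathcal I^*}(e_I+\lambda n_I).\tag{15}$$

All sums in the next two steps refer to $\mathcal I^*$ and its blocks.

*The local terms.* If $I$ is a single cell, then $\rho_I=0$. For $I\subseteq I_j^*$ we use (11) with $\ell=\ell_j^*$. With (10) and (14) we get

$$\sum_I\rho_I\le4(\Delta+2G).$$

Since $\mathbb E\,\zeta_B(r_B)\le2\zeta_B(z_B)$, Proposition 2(iii) bounds the expected contribution of the terms $2T\Lambda\zeta_B(r_B)$ in (15) by $4\delta\le2G$.

*The recursive terms.* Condition on $u_B$, and apply the induction hypothesis with the tree $\mathcal U_j$ for which $u_B\in I_j^*$. We have $\Delta^{\mathcal U_j}(\hat x,r_B)\le(f-\ell^*)(r_B)$. Each index $j$ occurs for at most $4HM=\Gamma$ blocks. Moreover, $\sum_B|B|\,\mathbb E\psi(u_B)=\int_0^1\psi$ for every integrable $\psi$. Hence (14) and (9) give

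$$\mathbb E\sum_B\big(|B|e_B+\lambda|\mathcal S_B|\big)\le4(T-t-1)\kappa(\Delta+G)+(1+\kappa)C_{t+1}G+\lambda\Gamma^{T-t}|\mathcal U| .$$

Insert these bounds into (15). The coefficient of $\Delta$ is $4(T-t)\kappa$. The coefficient of $G$ is $T+2+4(T-t+1)\kappa+(1+\kappa)C_{t+1}\le C_t$. This proves (13).

*The load.* The solution step has load at most $3|R\mathcal T|$. A cell $D_i$ lies in at most $H+1$ candidates, so it receives at most $(H+1)M\le\Gamma$ of the points $u_B$. The corresponding calls have the refined tree $\mathcal T_i'$. Thus the refined trees of all recursive calls have total size at most $\Gamma|R\mathcal T|$. The load is therefore at most $3|R\mathcal T|\sum_{i=0}^{T-t-1}\Gamma^i\le3\Gamma^{2(T-t)}|\mathcal T|$. □

### 4.2 Scenario Tree Construction

The complete method halves the error bound in each round. The appropriate price is unknown and is found by doubling a budget.

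**Algorithm 2** *(Adaptive construction)* The input is the accuracy $\varepsilon$ and a number $\beta\in(0,\frac12]$.

[*Initialization*] Put $K=\lceil L\rceil$, $Q=\lceil\log_2(K/\beta)\rceil$ and $\varepsilon_j=2^{K-j}\varepsilon$. Let $\mathcal T^{(0)}$ be the mean value tree.

[*Round $j=1,\dots,K$*] For $N=1,2,4,\dots$ in turn, make up to $Q$ independent calls of Algorithm 1 with $t=1$, the tree $\mathcal T^{(j-1)}$ and the price $\lambda=\varepsilon_j/N$. As soon as an output satisfies $e+\lambda|\mathcal S|\le\varepsilon_j$, set $\mathcal T^{(j)}=\mathcal S$ and end the round.

[*Termination*] Return $\mathcal T^{(K)}$.

**Theorem 2** *Let program (1) satisfy (A1) and (A2). Let $0<\varepsilon\le\Lambda\sigma$ and $L=\log_2(T\Lambda\sigma/\varepsilon)$. Algorithm 2 terminates almost surely, and every tree $\mathcal T$ that it returns satisfies*

$$0\le v-v^{\mathcal T}\le\varepsilon .$$

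*There is an absolute constant $C$ such that, with probability at least $1-\beta$,*

$$|\mathcal T|\le(C\,T^3L^4)^{T-1}N^*(\varepsilon)$$

*and the total load is at most $(TL)^{CT}\log(1/\beta)\,N^*(\varepsilon)$.*

*Proof* By Proposition 1, the error of $\mathcal T^{(0)}$ is at most $T\Lambda\sigma\le\varepsilon_0$. By Proposition 3, the error of each later tree $\mathcal T^{(j)}$ is at most $\varepsilon_j$. This proves the error bound. The acceptance test also gives $|\mathcal T^{(j)}|\le N$ for the budget $N$ at which the round ends.

By (5), applying $R$ to $\mathcal T^{(0)}$ a total of $K+1$ times gives an error of at most $\varepsilon/2+2\delta\le\varepsilon$. Hence

$$N^*(\varepsilon)\le M^{(K+1)(T-1)}.\tag{16}$$

A call of Algorithm 1 increases the largest number of successors of a node by a factor of at most $M^2$. Thus every node of $R\mathcal T^{(j-1)}$ has at most $M^{2K}$ successors. Proposition 4 applies in all rounds with $H=\lceil2K\log_2M\rceil$. Since $L\ge\log_2T$, we have $H=O(L^2)$ and $\Gamma=O(T^3L^4)$.

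Let $\mathcal U$ attain $N^*(\varepsilon)$, and let $N_0$ be the least power of two with $N_0\ge4\Gamma^{T-1}N^*(\varepsilon)$. Consider a call in round $j$ with $N\ge N_0$, conditionally on the past. Its input tree has error at most $2\varepsilon_j$, and $\varepsilon\le\varepsilon_j$. By (13) and (3),

$$\mathbb E\big[e+\lambda|\mathcal S|\big]\le4T\kappa\varepsilon+2T^2(2\kappa\varepsilon_j+2\delta)+\frac{\varepsilon_j}4\le\frac{\varepsilon_j}2 .$$

By Markov's inequality, the call is accepted with probability at least $\frac12$. This proves almost sure termination. The probability that some round passes the budget $N_0$ is at most $K2^{-Q}\le\beta$.

Outside this event, every $\mathcal T^{(j)}$ has at most $N_0<8\Gamma^{T-1}N^*(\varepsilon)$ scenarios. There are at most $KQ(1+\log_2N_0)$ calls at stage one, each with load at most $3\Gamma^{2(T-1)}N_0$. By (16), $\log_2N_0=O(TL^2)$. Both estimates follow. □

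Apart from solving tree problems, the algorithm performs arithmetic, draws random numbers, and evaluates the distribution functions, the functions $q_t$, and their integrals over intervals. We treat these operations as exact. There are $O(\Gamma)$ of them per unit of load, so their number obeys a bound of the same form.

In particular, fix a program and suppose that some family of lower bounding trees attains error $\varepsilon$ with $O(\varepsilon^{-\alpha})$ scenarios. Then Algorithm 2 attains the exponent $\alpha$ in both size and load, up to logarithmic factors, without knowing $\alpha$ or the family.

The output also determines an implementable policy. Write $z_t=q_t(u_t)$ with independent uniform variables $u_t$. If $z_t$ has atoms, $u_t$ is generated from $z_t$ with an auxiliary random number.

**Corollary 1** *Under the assumptions of Theorem 2, let $\mathcal T^1$ be the output of Algorithm 2 and put $\mathcal T^{t+1}=\mathcal T^t(u_{t+1})$. At the observed state $s_t$, choose $x_t$ attaining $V_t^{R\mathcal T^t}(s_t)$. This policy is feasible and nonanticipative, and its expected cost is at most $v+\varepsilon$.*

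*Proof* Feasibility and nonanticipativity hold by construction. Since $\mathbb E\,V_{t+1}(s_{t+1})=\mathbb E\,W_t(x_t)$, the expected cost exceeds $v$ by

$$\sum_{t=1}^T\mathbb E\big[c_t(s_t,x_t)+W_t(x_t)-V_t(s_t)\big].$$

By (6) and (9), the $t$th term is at most $(1+\kappa)^{t-1}(\kappa\varepsilon+2\delta)$. By (3), the sum is at most $\varepsilon$. □

## 5 The Gain and the Cost of Adaptivity

Both constructions in this section use programs of a simple form. The early stages copy the innovations into the decision vector, and the last stage evaluates a finite convex polyhedral function $\Psi(z_2,\dots,z_T)$. Such a program satisfies (A1), and $v=\mathbb E\,\Psi$.

### 5.1 Comparison with Product Segmentations

The convergence theory of Heitsch and Römisch (2011) uses one segmentation per stage. Call a partition tree a *product tree* if all nodes of the same stage use the same cells. Even the best product tree can be far larger than $N^*(\varepsilon)$.

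Let $T=2n+2$. Let $z_2$ be uniform on $\{1,\dots,n\}$, and let the later innovations $\xi_1,\xi_1',\dots,\xi_n,\xi_n'$ be uniform on $[-1,1]$. Put

$$\Psi=\sum_{j=1}^n\big(\xi_j+\xi_j'+4(z_2-j)\big)_+ .$$

If $z_2\ne j$, the $j$th term is affine in $(\xi_j,\xi_j')$ on their support. If $z_2=j$, its expectation over $\xi_j'$ is $(1+\xi_j)^2/4$.

For an upper bound on $N^*(\varepsilon)$, resolve $z_2$ exactly. On the branch $z_2=j$, use $k$ equal cells for $\xi_j$, split $\xi_j'$ at the kink, and do not branch elsewhere. The error is $1/(12k^2)$, so

$$N^*(\varepsilon)\le2n\big\lceil(12\varepsilon)^{-1/2}\big\rceil .$$

Now consider a product tree with $k_j$ cells for $\xi_j$. Replacing only $\xi_j$ by its cell mean lowers $\mathbb E\,\Psi$ by at least $1/(12nk_j^2)$. By Jensen's inequality, replacing the other innovations cannot raise it again. An $\varepsilon$-accurate product tree therefore has at least $(12n\varepsilon)^{-n/2}$ scenarios.

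For fixed $T$, product trees thus need at least of the order of $\varepsilon^{-(T-2)/4}$ scenarios. With high probability, Algorithm 2 needs only $\varepsilon^{-1/2}$ times a power of $\log(1/\varepsilon)$.

### 5.2 Dependence on the Number of Stages

Evaluating expected recourse costs is known to be hard (Dyer and Stougie 2006; Hanasusanto et al. 2016). A simple reduction shows that certifying a small tree is hard as well.

**Proposition 5** *Let $c>0$. Consider programs (1) satisfying (A1), with rational data and innovations uniform on $\{0,1\}$. Suppose that a randomized algorithm outputs $v$ to within $\varepsilon$ whenever it stops. Suppose also that, with probability at least $\frac12$, it stops within time $2^{cT}N^*(\varepsilon)$ times a polynomial in the encoding length of the program and $\varepsilon$. Then 3-SAT with $n$ variables has a bounded-error algorithm with running time $2^{cn}$ times a polynomial.*

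*Proof* Take a formula with $n$ variables and $m\ge2$ clauses, and let $T=n+1$. Identify the variables with the innovations and the literals with the functions $z_t$ and $1-z_t$. Put

$$\Psi(z)=\Big(\sum_{\text{clauses }\mathcal C}\ \max_{l\in\mathcal C}\,l(z)-m+1\Big)_+ .$$

This function is the value of a linear program of polynomial size. On binary vectors it is the indicator of the satisfying assignments. The mean value problem has value zero.

Let $\vareps=2^{-n-2}$. If the formula is unsatisfiable, then $v=0$ and $N^*(\varepsilon)=1$. Otherwise $v\ge2^{-n}$. Run the algorithm twice, each time for the time allowed when $N^*(\varepsilon)=1$. Answer "unsatisfiable" exactly if some run returns a number below $2^{-n-1}$. The answer is always correct for satisfiable formulas, and it is correct with probability at least $\frac34$ for the others. □

The randomized form of the exponential time hypothesis (Impagliazzo and Paturi 2001) excludes this for all sufficiently small $c$. Under that hypothesis, an overhead in running time that is exponential in $T$ is unavoidable.

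We have not determined the best power of $L$ per stage, and the constants in (3) were chosen for the proofs rather than for computation. It also remains open whether Theorem 2 extends to random costs, or to a comparison with arbitrary partitions of vector-valued innovations.
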